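# Transfer Learning for Bandable Covariance Matrices: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Kim determined the minimax rate, under the spectral norm, for estimating a bandable covariance matrix with the help of a source sample. We give a short, self-contained proof of their theorem, for the same model and estimator and under weaker growth conditions. All four terms of the lower bound come from one prior, a random rank-one spike on a random diagonal block, and one application of the Cauchy–Schwarz inequality. The upper bound needs a single lemma. That lemma also yields a data-driven estimator that is within a logarithmic factor of the minimax rate in every model.

*MSC2020 subject classifications:* Primary 62H12; secondary 62C20.

*Keywords and phrases:* Bandable structure, covariance matrix, minimax lower bound, transfer learning.

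## 1. Introduction

When the coordinates of a random vector are naturally ordered, covariances often decay away from the diagonal. Bickel and Levina [1] studied such bandable matrices, and Cai, Zhang and Zhou [6] found the minimax rate for one sample. Cai and Yuan [4] attained this rate adaptively, and Cai and Zhang [5] attained it with a blockwise tridiagonal estimator.

Cai and Kim [2] added a second sample from a related population. Their main result, Theorems 2.1 and 2.2 of [2], is the minimax rate for this transfer problem. The purpose of this paper is to prove that result simply.

### 1.1. Formulation of the problem

Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the largest absolute column sum. The class $\mathcal B_\alpha(M)$ consists of the positive definite $d\times d$ matrices $(\sigma_{ij})$ with

$$\big\|\big(\sigma_{ij}\mathbf 1\{|i-j|>u\}\big)\big\|_1\le Mu^{-\alpha}\qquad\text{for all }u>0.$$

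We observe two independent i.i.d. samples in $\mathbb R^d$ with unknown means: a target sample of size $n_t\ge1$ and a source sample of size $n_s\ge0$. Their covariance matrices are $\Sigma^{(t)}$ and $\Sigma^{(s)}$. Given $\delta\in[0,\infty]$ and positive $\alpha_t,\alpha_s,M_t,M_s,\rho$, the model $\mathcal P=\mathcal P_{\alpha_t,\alpha_s,\delta}$ requires

$$\Sigma^{(t)}\in\mathcal B_{\alpha_t}(M_t),\qquad \Sigma^{(s)}\in\mathcal B_{\alpha_s}(M_s),\qquad \|\Sigma^{(t)}-\Sigma^{(s)}\|_1\le\delta .$$

It also requires $\|a^\top(X-\mathbb EX)\|_{\psi_2}\le\rho$ for every observation $X$ and unit vector $a$. Here $\|Y\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{Y^2/c^2}\le2\}$, as usual. In particular, $\|\Sigma^{(t)}\|\le\rho^2$. The maximal risk of an estimator is

$$R(\widehat\Sigma)=\sup_{\mathbb P\in\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma^{(t)}\|^2 .$$

### 1.2. Main results and contribution

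Let $n=n_t+n_s$ and $\alpha_{\max}=\alpha_t\vee\alpha_s$. The rate found in [2] is

$$\Phi=\Big(n^{-\frac{2\alpha_{\max}}{2\alpha_{\max}+1}}\wedge\frac dn\Big)+\frac{\log d}{n}+\Big(n_t^{-\frac{2\alpha_t}{2\alpha_t+1}}\wedge\frac d{n_t}\wedge\delta^2\Big)+\Big(\frac{\log d}{n_t}\wedge\delta^2\Big).\tag{1}$$

We prove both bounds of [2] and conclude that the minimax risk is of order $\Phi\wedge1$ for all $n_t,n_s,d,\delta$.

The main simplification is in the lower bound. Even for one sample, the standard proof [6] uses two constructions. A hypercube and Assouad's lemma give the polynomial term, and a mixture of diagonal matrices and Le Cam's method give the logarithmic term. Guntuboyina [10] gave another proof of the polynomial term by Fano's method.

Here one prior gives both terms, for both samples and in every dimension. The argument uses none of these three methods, no packing, and no divergence calculation for mixtures or general Gaussian matrices. Its inputs are Hoeffding's bound for random signs and a one-dimensional Gaussian integral.

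The ingredients have precedents. Rank-one alternatives are standard in principal component analysis [15] and covariance testing [3]. Comparing a second moment with a small-ball probability is the $\chi^2$ case of the method of Chen, Guntuboyina and Zhang [7], who apply it to a spiked model. What we add is the observation that a flat spike on a short random interval meets the bandability and disparity constraints together, and carries all the entropy needed for (1).

The upper bound follows the block and net argument of [5, 6], arranged so that one lemma covers both branches of the estimator. For comparison, [2] lists eleven auxiliary results for its optimality arguments. Their proofs are in a supplement that we have not seen, and no result of [2] is used here.

### 1.3. Organization and notation

Section 2 states the minimax bounds, Section 3 treats adaptation, and Section 4 concludes. Supplement A contains the entire proof of the minimax theorem. Supplement B proves the additional claims of Section 3.

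Constants in $\lesssim,\gtrsim,\asymp$ do not depend on $n_t,n_s,d,\delta$. For $g\in\{t,s\}$, let $\check\Sigma^{(g)}$ be the sample covariance matrix, centered at its own sample mean and with divisor $n_g$. The pooled matrices are

$$\check\Sigma=\frac{n_t}n\check\Sigma^{(t)}+\frac{n_s}n\check\Sigma^{(s)},\qquad \Sigma=\frac{n_t}n\Sigma^{(t)}+\frac{n_s}n\Sigma^{(s)},$$

where an empty sample contributes zero.

The proofs treat two cases at once: the **target case** $(m,\alpha)=(n_t,\alpha_t)$ and the **pooled case** $(m,\alpha)=(n,\alpha_{\max})$. In either case put

$$\kappa=m^{1/(2\alpha+1)}\wedge d,\qquad r=\frac{\kappa+\log d}{m},$$

with a subscript $t$ or $p$ when the case matters. Then

$$\Psi:=r_p+(r_t\wedge\delta^2)\quad\text{satisfies}\quad\Psi\le\Phi\le2\Psi.\tag{2}$$

Finally, $h(y)=\sqrt y+y$, which is increasing and subadditive on $[0,\infty)$.

## 2. Optimal transfer learning

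### 2.1. The estimator and its upper bound

For an integer $u\ge1$, cut $\{1,\dots,d\}$ into consecutive intervals of length $u$, the last possibly shorter. This divides a matrix $B$ into blocks. Let $\mathfrak T(B;u)$ keep the blocks on or next to the diagonal and set the others to zero.

**Theorem 2.1 (Upper bound).** *Let $u^\ast=u_0\wedge d$ and $v^\ast=v_0\wedge d$, where $u_0\asymp n_t^{1/(2\alpha_t+1)}$ and $v_0\asymp n^{1/(2\alpha_{\max}+1)}$ are positive integers. Define*

$$\widehat\Sigma=\begin{cases}\mathfrak T(\check\Sigma^{(t)};u^\ast)&\text{if }n_t\delta^2>\kappa_t\vee\log d,\\ \mathfrak T(\check\Sigma;v^\ast)&\text{otherwise.}\end{cases}$$

*Then $R(\widehat\Sigma)\lesssim\Phi+\Phi^2$. In particular, $R(\widehat\Sigma)\lesssim\Phi$ if, for a fixed $c>0$, either*

- *(a) $\log d\le cn_t$, or*
- *(b) $\log d\le cn$ and $\delta\le c$.*

This is the estimator of [2], where $c$ is required to be small.

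### 2.2. Matching lower bound

**Theorem 2.2 (Lower bound).** *Every estimator satisfies $R(\widehat\Sigma)\gtrsim\Phi\wedge1$.*

The lower bound in [2] is the sum of the four terms of (1), each truncated at 1. That sum is at most $4(\Phi\wedge1)$, so Theorem 2.2 gives it in full. The zero estimator has risk at most $\rho^4$. Using it when $\Phi>1$, and Theorem 2.1 otherwise, we obtain

$$\inf_{\widehat\Sigma}R(\widehat\Sigma)\asymp\Phi\wedge1$$

with no growth condition.

## 3. Adaptive transfer learning

The lemma behind Theorem 2.1 also allows adaptation to $\alpha_t,\alpha_s,\delta$. The procedure below differs from that of [2], but likewise takes $\rho$ as known.

### 3.1. A data-driven estimator

Step 2 is a Goldenshluger–Lepski rule [9]; related rules for bandable matrices appear in [12, 13]. Step 3 is a thresholded spectral-norm version of the Scheffé test [8, Chapter 6]. The absolute constant $C_0$ is fixed in Supplement A, and ties are broken measurably.

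**Algorithm 1.** Let $n_t\ge2$ and $L=\log(en/n_t)$.

1. Hold out $m'=\lfloor n_t/2\rfloor$ target observations, and let $S'$ be their sample covariance matrix.
2. Form the target and pooled sample covariance matrices of the remaining data. For each such matrix $S$, based on $m$ observations, put $T_u=\mathfrak T(S;u)$ and $\lambda_u=C_0\rho^2h((u+\log d)/m)$. Select $T_{\hat u}$, where $\hat u\in\{1,\dots,d\}$ minimizes
$$J(u)=2\lambda_u+\max_{u\le v\le d}\big(\|T_u-T_v\|-2\lambda_v\big)_+ .$$
Call the target result $A$ and the pooled result $B$.
3. Take a unit vector $a$ with $|a^\top(A-B)a|=\|A-B\|$. Put
$$p_A=|a^\top(S'-A)a|,\qquad p_B=|a^\top(S'-B)a|,\qquad\tau=C_0\rho^2h(2L/m').$$
Keep $A$ if $p_B>p_A\vee\tau$, and keep $B$ otherwise.
4. Output the kept matrix if its norm is at most $2\rho^2$, and zero otherwise.

**Theorem 3.1 (Adaptive upper bound).** *The output of Algorithm 1 satisfies*

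$$R(\widehat\Sigma)\le C\Big\{\Phi+\Big(\frac L{n_t}\wedge\delta^2\Big)\Big\}\le C(1+L)\,\Phi,$$

*where $C$ depends only on $M_t,M_s,\rho$.*

### 3.2. The cost of adaptation

The adaptive rate $\Phi^{\mathrm{AD}}$ of [2] replaces $\alpha_t$ by $\alpha_t\wedge\alpha_s$ in the third term of (1) when $n_s>n_t$. Theorem 3.2 of [2] attains this rate with an extra factor $\log n$ multiplying $\log d$ in the fourth term. For $d\ge2$, the first bound of Theorem 3.1 is at least as good, up to a constant.

Theorem 3.1 also shows that adaptation has no polynomial cost when $n$ is polynomial in $n_t$. Proposition 3.1 and Theorem 3.3 of [2] assert such a cost for estimators whose maximal risk decreases in $n_s$. If this hypothesis means that the risk over the stated model is nonincreasing, those two statements fail, as the example in Supplement B.2 shows. We therefore do not reprove them. The minimax theorem is unaffected.

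## 4. Discussion

The prior explains the form of (1). A spike on $k$ consecutive coordinates has entropy of order $k+\log d$, counting its signs and its position. It therefore cannot be recovered reliably from $m$ observations if its size is a small multiple of $\sqrt{(k+\log d)/m}$. Bandability allows a size of order $k^{-\alpha}$.

Placing the spike in both populations gives the first two terms of (1). Placing it in the target alone also caps its size at $\delta$, and gives the last two.

## Supplement A. Proofs of the optimality results

We use three textbook facts.

**(F1)** There is an absolute constant $C_1$ with the following property. If $Y_1,\dots,Y_m$ are independent and centered, $\|Y_i\|_{\psi_2}\le\rho$, and $x>0$, then each of

$$\Big|\sum_i(Y_i^2-\mathbb EY_i^2)\Big|\le C_1\rho^2(\sqrt{mx}+x),\qquad\frac1m\Big(\sum_iY_i\Big)^2\le C_1\rho^2x$$

fails with probability at most $2e^{-x}$. These are the Bernstein and Hoeffding inequalities [14, Lemma 5.14 and Propositions 5.10, 5.16].

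**(F2)** There is a set of at most $9^q$ unit vectors $a\in\mathbb R^q$ over which $\|W\|\le2\max_a|a^\top Wa|$ for all symmetric $q\times q$ matrices $W$ [14, Lemmas 5.2, 5.4].

**(F3)** The average of $k$ independent uniform signs exceeds $y>0$ in absolute value with probability at most $2e^{-ky^2/2}$ [11].

### A.1. Proof of Theorem 2.1

Let $(S,\Gamma,\eta)$ be $(\check\Sigma^{(t)},\Sigma^{(t)},0)$ in the target case and $(\check\Sigma,\Sigma,\delta)$ in the pooled case. With $C_0=126C_1$, put

$$\lambda_u=C_0\rho^2h\Big(\frac{u+\log d}m\Big),\qquad b_u=(M_t\vee M_s)\,u^{-\alpha}\mathbf 1\{u<d\}+2\eta .$$

**Lemma A.1.** *There is a random variable $Z\ge0$ with $\mathbb EZ^2\lesssim1/m$ such that*

$$\|\mathfrak T(S;u)-\Sigma^{(t)}\|\le\lambda_u+b_u+Z\qquad(u=1,\dots,d).$$

*Proof.* We first bound the bias. Let $\Gamma_0=\Sigma^{(t)}$ in the target case. In the pooled case, let $\Gamma_0$ be whichever of $\Sigma^{(t)},\Sigma^{(s)}$ has exponent $\alpha_{\max}$. Then

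$$\mathfrak T(\Gamma;u)-\Sigma^{(t)}=\mathfrak T(\Gamma-\Gamma_0;u)+\{\mathfrak T(\Gamma_0;u)-\Gamma_0\}+\{\Gamma_0-\Sigma^{(t)}\}.$$

The outer terms have $\ell_1$-norm at most $\eta$. The middle term involves only entries of $\Gamma_0$ with $|i-j|>u$, and vanishes if $u=d$. Since $\|\cdot\|\le\|\cdot\|_1$ for symmetric matrices, the sum has spectral norm at most $b_u$.

Next let $W=S-\Gamma$. For a unit vector $a$, put $Y_i=a^\top(X_i-\mathbb EX_i)$. With $g$ ranging over the one or two nonempty samples in use,

$$m\,a^\top Wa=\sum_i(Y_i^2-\mathbb EY_i^2)-\sum_g\frac1{n_g}\Big(\sum_{i\in g}Y_i\Big)^2 .$$

So (F1) gives

$$\mathbb P\{|a^\top Wa|>3C_1\rho^2h(x/m)\}\le6e^{-x}.\tag{3}$$

The matrix $\mathfrak T(W;u)$ is the sum of three block diagonals, and the norm of each is the largest norm of its blocks. Every such block lies in one of at most $d$ principal submatrices of $W$ of order at most $2u$. By (F2),

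$$\|\mathfrak T(W;u)\|\le6\max_a|a^\top Wa|$$

over a fixed set of at most $81^ud$ unit vectors.

Apply (3) to these vectors, for every $u$, with $x+7(u+\log d)$ in place of $x$. The total failure probability is at most $6e^{-x}\sum_{u\ge1}(81e^{-7})^u\le e^{-x}$. By subadditivity of $h$, the variable $Z=\max_u(\|\mathfrak T(W;u)\|-\lambda_u)_+$ therefore satisfies

$$\mathbb P\{\sqrt m\,Z>C_0\rho^2h(x)\}\le e^{-x}\qquad(x>0).$$

Hence $\mathbb EZ^2\lesssim1/m$. ∎

In either case, the bandwidth $u$ of the theorem satisfies $u\lesssim\kappa$, and $u^{-2\alpha}\asymp u/m$ if $u<d$. Thus

$$\mathbb E(\lambda_u+b_u+Z)^2\lesssim r+r^2+\eta^2.\tag{4}$$

The target branch is used only if $r_t<2\delta^2$, and then $r_t\le2\Psi$. The pooled branch is used only if $\delta^2\le r_t$, and then $r_p+\delta^2=\Psi$. By (2) and (4), the risk is $\lesssim\Phi+\Phi^2$. Since $\kappa\le m$, either (a) or (b) makes $\Phi$ bounded. ∎

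### A.2. Proof of Theorem 2.2

Put

$$\varepsilon=\tfrac18(\sqrt r\wedge1)\ \text{ in the pooled case},\qquad\varepsilon=\tfrac18(\sqrt r\wedge1\wedge\delta)\ \text{ in the target case}.$$

By (2), it suffices to prove $R(\widehat\Sigma)\gtrsim\varepsilon^2$ in each case. We may assume $\varepsilon>0$.

Let $k=\lfloor\kappa\rfloor$ if $\kappa\ge\log d$, and $k=1$ otherwise. Then

$$\varepsilon\le k^{-\alpha},\qquad m\varepsilon^2\le(k+\log d)/16.\tag{5}$$

The first inequality is trivial for $k=1$, and otherwise follows from $r\le2\kappa/m\le2\kappa^{-2\alpha}$. The second follows from $mr=\kappa+\log d\le2(k+\log d)$.

**The prior.** Fix $N=\lfloor d/k\rfloor$ disjoint intervals of $k$ coordinates, and choose one uniformly. Let $w$ have independent uniform entries $\pm k^{-1/2}$ on that interval and zeros elsewhere. Let $z$ be one more independent uniform sign. Define

$$\theta=z\,ww^\top,\qquad\Sigma_\theta=\sigma^2(I+\varepsilon\theta),\qquad\sigma^2=\min\{1,M_t,M_s,\rho^2/3\},$$

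and write $\pi$ for the law of $\theta$.

Under $\mathbb P_\theta$, the target observations are $\mathcal N(0,\Sigma_\theta)$. The source observations are $\mathcal N(0,\Sigma_\theta)$ in the pooled case and $\mathcal N(0,\sigma^2I)$ in the target case. Exactly $m$ observations depend on $\theta$.

We check that $\mathbb P_\theta\in\mathcal P$. We have $\|\theta\|=\|\theta\|_1=1$, and $\theta_{ij}=0$ for $|i-j|\ge k$.

- The part of $\Sigma_\theta$ beyond distance $u$ from the diagonal vanishes if $u\ge k$. For $0<u<k$, its $\ell_1$-norm is at most $\sigma^2k^{-\alpha}\le\sigma^2u^{-\beta}$ for every $0<\beta\le\alpha$. This gives the required bandability.
- The disparity is $0$ in the pooled case and $\sigma^2\varepsilon\le\delta$ in the target case.
- All eigenvalues lie in $(0,9\sigma^2/8]$. Since $\|\mathcal N(0,v)\|_{\psi_2}^2=8v/3$, the sub-Gaussian condition holds.

**A fixed guess rarely succeeds.** We claim that every matrix $H$ satisfies

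$$\pi\{\|H-\Sigma_\theta\|<\sigma^2\varepsilon/4\}\le e^{-(k+\log d)/8}.\tag{6}$$

If the event is nonempty, fix $\theta_0=z_0w_0w_0^\top$ in it. Every $\theta$ in the event satisfies

$$|z\langle w,w_0\rangle^2-z_0|=|w_0^\top(\theta-\theta_0)w_0|<\tfrac12 .$$

This forces $z=z_0$ and $\langle w,w_0\rangle^2>1/2$, so $w$ lies on the same interval as $w_0$. Given that interval, $\langle w,w_0\rangle$ is an average of $k$ independent uniform signs. By (F3), the event has probability at most

$$\frac12\cdot\frac1N\cdot2e^{-k/4}=e^{-k/4-\log N}.$$

Since $d\le2kN\le e^kN$, this proves (6).

**The data help too little.** Under $\mathbb P_0$, let all observations be $\mathcal N(0,\sigma^2I)$, and put $\Lambda_\theta=d\mathbb P_\theta/d\mathbb P_0$. Each of the $m$ affected observations differs from its null law only along $w$, where its variance is multiplied by $1+z\varepsilon$. Hence

$$\mathbb E_0\Lambda_\theta^2=\bigg(\int\frac{e^{-y^2/(1+z\varepsilon)+y^2/2}}{(1+z\varepsilon)\sqrt{2\pi}}\,dy\bigg)^m=(1-\varepsilon^2)^{-m/2}\le e^{m\varepsilon^2}.$$

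Let $G=\{\|\widehat\Sigma-\Sigma_\theta\|<\sigma^2\varepsilon/4\}$. Under $\pi\otimes\mathbb P_0$, the estimator is independent of $\theta$, so (6) bounds the probability of $G$. By Cauchy–Schwarz and (5),

$$\mathbb E_\pi\mathbb P_\theta(G)=\mathbb E_\pi\mathbb E_0[\Lambda_\theta\mathbf 1_G]\le\big(e^{m\varepsilon^2}e^{-(k+\log d)/8}\big)^{1/2}\le e^{-1/32}.$$

Therefore $R(\widehat\Sigma)\ge(1-e^{-1/32})\,\sigma^4\varepsilon^2/16$. ∎

## Supplement B. Proofs of the adaptivity results

### B.1. Proof of Theorem 3.1

**Bandwidth selection.** Apply Lemma A.1 to the data of Step 2. Since $\lambda_u$ increases and $b_u$ does not, $J(u)\le2(\lambda_u+b_u+Z)$. The definition of $J$ gives $\|T_u-T_v\|\le J(u)+J(v)$ for all $u,v$. Hence $\|T_{\hat u}-T_u\|\le2J(u)$, and

$$\|T_{\hat u}-\Sigma^{(t)}\|\le5(\lambda_u+b_u+Z)\qquad\text{for every }u.$$

At $u=\lceil\kappa\rceil$, (4) holds with a constant free of $\alpha$. Holding out data at most doubles $r$. So the errors $e_A=\|A-\Sigma^{(t)}\|$ and $e_B=\|B-\Sigma^{(t)}\|$ satisfy

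$$\mathbb Ee_A^2\lesssim h(r_t)^2,\qquad\mathbb Ee_B^2\lesssim h(r_p)^2+\delta^2.\tag{7}$$

**Choosing between $A$ and $B$.** Put $\xi=|a^\top(S'-\Sigma^{(t)})a|$. Since $a$ is independent of $S'$, (3) applies conditionally on $a$. It gives $\mathbb E\xi^4\lesssim n_t^{-2}$ and $\mathbb P(\xi>\tau/2)\le6e^{-2L}$. By Cauchy–Schwarz,

$$\mathbb E\xi^2\lesssim1/n_t,\qquad\mathbb E[\xi^2\mathbf 1\{\xi>\tau/2\}]\lesssim e^{-L}/n_t\le1/n.\tag{8}$$

We have $p_A\le e_A+\xi$, $p_B\le e_B+\xi$, and $|e_A-e_B|\le\|A-B\|\le p_A+p_B$.

- If $B$ is kept, then $p_B\le p_A+\tau$, so $e_B\le3e_A+2\xi+\tau$.
- If $A$ is kept, then $p_A<p_B$, so $e_A\le3e_B+2\xi$. Also $e_B+\xi>\tau$, so either $\xi>\tau/2$ or $\xi<e_B$.

In both cases, the error $D$ of the kept matrix satisfies

$$D\le\min\big\{3e_A+2\xi+\tau,\ \ 5e_B+2\xi\mathbf 1\{\xi>\tau/2\}\big\}.$$

Since $\|\Sigma^{(t)}\|\le\rho^2$, the error after Step 4 is at most $D\wedge3\rho^2$. Now (7), (8) and $h(y)^2\wedge1\le4y$ give

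$$R(\widehat\Sigma)\lesssim\Big(r_t+\frac L{n_t}\Big)\wedge(r_p+\delta^2)\le\Psi+\Big(\frac L{n_t}\wedge\delta^2\Big).$$

The second inequality of the theorem follows from $L\ge1$ and $\Phi\ge n_t^{-1}\wedge\delta^2$. ∎

### B.2. The example for Section 3.2

Take $\alpha_t=2$, $\alpha_s=1$, $\delta=1$, $d=n_t$ and $n_s=2n_t$. These values satisfy condition (6) of [2], with $\Phi\asymp n_t^{-4/5}$ and $\Phi^{\mathrm{AD}}\asymp n_t^{-2/3}$. Consider an estimator with monotone risk that attains $\Phi$ here. With their parameter $\zeta=1$, the two statements of [2] assert that it loses a factor of order at least $n_t^{2/3}$ in some model at source size $4n_t^2$.

Define an estimator for all source sizes as follows, where $K$ is a large constant.

- For $n_s<4n_t^2$, use $\mathfrak T(\check\Sigma^{(t)};u^\ast)+Kn_t^{-2/5}I$. Its risk does not depend on $n_s$. By (4), it lies between $(K-C)^2n_t^{-4/5}$ and $(K+C)^2n_t^{-4/5}$, with $C$ independent of $K$.
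- For $n_s\ge4n_t^2$, run Algorithm 1 using only the first $4n_t^2$ source observations. Its risk does not depend on $n_s$ and is $O(n_t^{-4/5})$.

For large $K$, the risk is nonincreasing in $n_s$ and is of order $\Phi$ at $n_s=2n_t$. Yet at $n_s=4n_t^2$, Theorem 3.1 bounds it by $O(\log n_t)\,\Phi$ in every model, uniformly in the decay rates and the disparity. This contradicts the asserted loss.

## References

[1] Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36** 199–227.

[2] Cai, T. T. and Kim, D. Transfer learning for covariance matrix estimation: Optimality and adaptivity. Manuscript submitted to *Ann. Statist.*

[3] Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19** 2359–2388.

[4] Cai, T. T. and Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. *Ann. Statist.* **40** 2014–2042.

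[5] Cai, T. T. and Zhang, A. (2016). Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *J. Multivariate Anal.* **150** 55–74.

[6] Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38** 2118–2144.

[7] Chen, X., Guntuboyina, A. and Zhang, Y. (2016). On Bayes risk lower bounds. *J. Mach. Learn. Res.* **17**. arXiv:1410.0503.

[8] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

[9] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

[10] Guntuboyina, A. (2011). Lower bounds for the minimax risk using $f$-divergences, and applications. *IEEE Trans. Inform. Theory* **57** 2386–2399.

[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

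[12] Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.

[13] Liu, Y. and Ren, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. *Ann. Statist.* **48** 2428–2454.

[14] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* 210–268. Cambridge Univ. Press.

[15] Vu, V. Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. In *Proceedings of AISTATS*, PMLR **22** 1278–1286.
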